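# Soft Guessing Under Logarithmic Loss: A Sharp Threshold for the Saito–Joudeh Conjecture and the Optimal Explicit Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito and Joudeh gave two upper bounds on the $\rho$-th moment of soft guessing allowing errors. One uses the smooth Rényi entropy of a list index, and the other is explicit in the smooth Rényi entropy of the source. They conjectured that the first never exceeds the second. We determine the closure of the joint range of the two entropies over finite-alphabet sources. It follows that, for list size $L$ and any error probability in $[0,1)$, the conjectured inequality holds for all sources if and only if $L^{-\rho/(1+\rho)}+2^{-\rho/(1+\rho)}\ge 1$. The ratio of the two bounds is always below $(3/2)^\rho$, and every non-uniform i.i.d. source approaches this value at suitable distortion levels as the blocklength grows. We also find the smallest constant that can replace the factor $2^\rho$ in the explicit bound at all distortion levels. For $\rho\le1$ it is $1/(1+\rho)$. The joint range, the threshold and the optimal constant carry over to guessing with side information.

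**Index Terms.** Guessing, list index, log-loss, smooth Rényi entropy, variable-length lossy source coding.

## I. Introduction

Guessing entered information theory with a 1994 note of Massey [1]. A guesser tests the possible values of a random variable $X$ one at a time, and pays for the number of tests made until $X$ is found. In 1996, Arıkan [2] showed that the smallest achievable $\rho$-th moment of this number, $M_X^\star(\rho)$, satisfies

$$
(1+\ln|\mathcal X|)^{-\rho}\exp\big(\rho H_{\frac1{1+\rho}}(X)\big)\le M_X^\star(\rho)\le \exp\big(\rho H_{\frac1{1+\rho}}(X)\big) \tag{1}
$$

for every $\rho>0$, where $H_\alpha$ is the Rényi entropy of order $\alpha$.

The upper bound was sharpened by Boztaş [3] and by Sason and Verdú [4]. Variants of the problem include guessing subject to distortion [5], guessing with a hint [6], guessing allowing errors [7], [8], and soft guessing under logarithmic loss [9]. Saito and Joudeh [10] combined the last two. We first recall their bounds, and then the earlier work on the kind of inequality needed to compare them.

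### A. Soft Guessing Allowing Errors

In [10], each query is a probability distribution $\hat P$ on $\mathcal X$, and it succeeds if $\log(1/\hat P(X))\le D$. Before each query, the guesser may give up at random. Let $G$ be the index of the first successful query, with $G=0$ if the guesser gives up first. The minimum of $\mathbb E[G^\rho]$ subject to $\mathbb P[G=0]\le\epsilon$ is denoted by $M_X^\star(\rho,D,\epsilon)$.

Shkel and Verdú [11] observed that one query covers at most

$$
L:=\lfloor \exp(D)\rfloor
$$

symbols. Label the symbols $1,2,\ldots$ in order of decreasing probability, group them into consecutive lists of size $L$, and let $Z:=\lceil X/L\rceil$ be the list index. Theorem 1 and Proposition 2 of [10] show that $M_X^\star(\rho,D,\epsilon)$ is at most each of

$$
U_Z:=\exp\big(\rho H^\epsilon_{\frac1{1+\rho}}(Z)\big), \tag{2}
$$

$$
U_X:=1-\epsilon+2^\rho\exp\big(\rho H^\epsilon_{\frac1{1+\rho}}(X)-\rho\log L\big), \tag{3}
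$$

where $H^\epsilon_\alpha$ is the smooth Rényi entropy. For $\epsilon=0$, the bound (3) is due to Wu and Joudeh [9], and the same expression appears in [6, Corollary 7]. Its factor $2^\rho$ comes from an inequality of Bunte and Lapidoth [12].

Saito and Joudeh proved that

$$
U_Z\le U_X \tag{4}
$$

when $L\le2$. Supported by numerical examples, they conjectured that (4) holds in general [10, Sections III-D and VI]. They noted that the question was open even for $\epsilon=0$.

### B. Entropy of a Function of a Random Variable

To decide (4), one must know how little the entropy can drop when $X$ is replaced by $Z$. Cicalese, Gargano and Vaccaro [13] bounded the Shannon entropy of $f(X)$ when the size of the range of $f$ is prescribed, and Sason [14] treated the Rényi entropy. Here it is the size of the preimages that is prescribed. For that problem, [10] uses the bounds $H^\epsilon_\alpha(X)-\log L\le H^\epsilon_\alpha(Z)\le H^\epsilon_\alpha(X)$, whose right-hand side takes no account of $L$. We replace it by the best possible bound.

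### C. Organization and Contributions

Section II expresses all the quantities of interest through a single pmf.

Section III contains the main results.

- Theorem 1 gives the closure of the joint range of the two entropies.
- Theorem 2 gives the supremum of $U_Z/U_X$ for every $(\rho,L,\epsilon)$. The conjecture is false for every $\rho$ once $L$ is large, and for every $L\ge3$ once $\rho\ge4$.
- Theorem 3 gives the smallest constant, independent of $L$, that can replace $2^\rho$ in (3).
- Theorem 4 shows that every non-uniform i.i.d. source is asymptotically extremal in Theorem 1.

Section IV adds side information. There we also find the best nondecreasing upper bound in terms of $H^\epsilon_{1/(1+\rho)}(X|Y)-\log L$. Section V gives the consequences for source coding.

### D. Basic Notations

All alphabets are finite, but suprema over sources place no limit on the alphabet size. The functions $\log$ and $\exp$ have base $2$. Throughout, $\rho>0$, $D\ge0$ and $\epsilon\in[0,1)$, and we write

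$$
\alpha:=\frac1{1+\rho},\qquad \beta:=\frac{\rho}{1+\rho}=1-\alpha,\qquad m:=1-\epsilon,\qquad c:=L^{-\beta}.
$$

Symbols of probability zero are discarded, and $P_X(1)\ge P_X(2)\ge\cdots$.

## II. Preliminaries

### A. Smooth Rényi Entropy

Following Renner and Wolf [15], let

$$
H_\alpha^\epsilon(X):=\frac1\beta\log\min_Q\sum_xQ(x)^\alpha,
$$

where the minimum is over functions $0\le Q\le P_X$ of total mass at least $m$.

Let $i^*$ be the least index with $\sum_{i\le i^*}P_X(i)\ge m$. Define a nonincreasing pmf $p$ by

$$
mp_i:=\begin{cases}P_X(i),&i<i^*,\\ m-\sum_{j<i^*}P_X(j),&i=i^*,\\0,&i>i^*.\end{cases}
$$

**Lemma 1** ([16, Theorem 1]). *It holds that $\exp(\beta H^\epsilon_\alpha(X))=m^\alpha\sum_ip_i^\alpha$.*

Let $\mathcal L_k:=\{(k-1)L+1,\ldots,kL\}$ and $q_k:=\sum_{i\in\mathcal L_k}p_i$. The pmf $P_Z$ is nonincreasing, and the construction above turns it into $q$. We may therefore record the two entropies in the normalized forms

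$$
s:=m^{-\alpha}\exp\big(\beta H^\epsilon_\alpha(X)-\beta\log L\big)=c\sum_ip_i^\alpha, \tag{5}
$$

$$
z:=m^{-\alpha}\exp\big(\beta H^\epsilon_\alpha(Z)\big)=\sum_kq_k^\alpha. \tag{6}
$$

In this notation,

$$
U_Z=m\,z^{1+\rho},\qquad U_X=m\,(1+2^\rho s^{1+\rho}). \tag{7}
$$

**Remark 1.** For every $\epsilon$, every finitely supported nonincreasing pmf $p$ arises from some source. Take the masses $mp_i$, and append finitely many masses of total $\epsilon$, none larger than the least positive $mp_i$. Hence we may specify examples by giving $p$ alone.

### B. The Minimal Guessing Moment

**Lemma 2** ([10, Proposition 1 and Eq. (70)]). *It holds that*

$$
M_X^\star(\rho,D,\epsilon)=m\sum_kq_kk^\rho=m\sum_ip_i\lceil i/L\rceil^\rho .
$$

### C. Conditional Smooth Rényi Entropy

Kuzuoka [7] defines $H^\epsilon_\alpha(X|Y)$ by

$$
\exp\big(\rho H^\epsilon_\alpha(X|Y)\big):=\min_Q\sum_y\Big(\sum_xQ(x,y)^\alpha\Big)^{1+\rho},
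$$

where the minimum is over $0\le Q\le P_{X,Y}$ of total mass at least $m$. Call $(\epsilon_y)\in[0,1]^{\mathcal Y}$ an *allocation* if $\sum_yP_Y(y)\epsilon_y=\epsilon$.

**Lemma 3** ([7, Theorem 1]). *With terms having $\epsilon_y=1$ read as zero,*

$$
\exp\big(\rho H^\epsilon_\alpha(X|Y)\big)=\min_{(\epsilon_y)}\sum_yP_Y(y)\exp\big(\rho H^{\epsilon_y}_\alpha(P_{X|Y=y})\big),
$$

*where the minimum is over allocations.*

## III. Sharp Bounds for Soft Guessing Allowing Errors

### A. Bounds on the Entropy of the List Index

**Theorem 1.** *Fix $\rho$, $D$ and $\epsilon$. Every source satisfies*

$$
\max\{1,s\}\le z\le 1-c+s. \tag{8}
$$

*Conversely, every pair $(s,z)$ satisfying (8) is a limit of pairs attained by sources.*

*Proof.* The sources are constructed in Section III-B, and (8) is proved in Section III-C. ∎

The inequality $z\ge s$ is the known bound $H^\epsilon_\alpha(Z)\ge H^\epsilon_\alpha(X)-\log L$. The upper bound and the converse are new. Note that (8) forces $s\ge c$.

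For $\epsilon=0$, the upper bound reads

$$
\sum_kP_Z(k)^\alpha-1\le L^{\alpha-1}\Big(\sum_iP_X(i)^\alpha-1\Big).
$$

Thus passing to the list index contracts the Tsallis entropy of order $\alpha\in(0,1)$ by the factor $L^{\alpha-1}$, and no smaller factor works for all sources.

### B. Extremal Sources

We put almost all of the mass in the first list, and spread the remainder thinly over many lists.

Let $(s_0,z_0)$ satisfy (8), and set

$$
a:=s_0-z_0+1\in[c,1],\qquad d:=(z_0-1)/c\ge0.
$$

Move a pmf $R$ along the segment from the point mass at $1$ to the uniform pmf on $\mathcal L_1$. The quantity $c\sum_iR_i^\alpha$ changes continuously from $c$ to $1$, so we can choose $R$ for which it equals $a$. Let $\{1,\ldots,r\}$ be the support of $R$.

For an integer $N$, put $\delta:=(dN^{-\beta})^{1/\alpha}$ and

$$
p:=\Big((1-\delta)R_1,\ldots,(1-\delta)R_r,\ \underbrace{\delta/N,\ldots,\delta/N}_{N\text{ times}}\Big). \tag{9}
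$$

Since $\delta\to0$, this is a nonincreasing pmf for all large $N$.

**Proposition 1.** *For the pmf (9), $(s,z)\to(s_0,z_0)$ as $N\to\infty$.*

*Proof.* We have $(\delta/N)^\alpha=d/N$. Hence $s=(1-\delta)^\alpha a+cd\to s_0$.

The first list has mass tending to $1$. It is followed by $N/L+O(1)$ full lists, each contributing $L^\alpha d/N$ to $z$. At most one further list has positive mass, and it contributes $O(1/N)$. Hence $z\to1+L^{\alpha-1}d=z_0$. ∎

### C. Proof of Theorem 1

*1) Proof of Upper Bound.* Fix $k$, and let $v:=q_{k+1}/L$ be the average mass in the next list. Then $p_i\ge v$ for all $i\in\mathcal L_k$.

The function $h(x):=(v+x)^\alpha-v^\alpha$ is concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Therefore

$$
\sum_{i\in\mathcal L_k}(p_i^\alpha-v^\alpha)=\sum_{i\in\mathcal L_k}h(p_i-v)\ge h(q_k-q_{k+1})\ge q_k^\alpha-q_{k+1}^\alpha .
$$

The last step compares the increments of the concave function $x^\alpha$ over two intervals of length $q_k-q_{k+1}$, one starting at $v$ and the other at $q_{k+1}\ge v$.

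Since $Lv^\alpha=q_{k+1}^\alpha/c$, we obtain

$$
c\sum_{i\in\mathcal L_k}p_i^\alpha\ge c\,q_k^\alpha+(1-c)\,q_{k+1}^\alpha .
$$

Summing over $k\ge1$ gives $s\ge cz+(1-c)(z-q_1^\alpha)$, that is,

$$
z\le s+(1-c)\,q_1^\alpha. \tag{10}
$$

The upper bound in (8) follows because $q_1\le1$.

*2) Proof of Lower Bound.* Since $q_k^\alpha\ge q_k$, we have $z\ge1$. Jensen's inequality within a list gives

$$
c\sum_{i\in\mathcal L_k}p_i^\alpha\le q_k^\alpha. \tag{11}
$$

Summing over $k$ gives $s\le z$. ∎

### D. Comparison of the Two Bounds

We now settle the conjecture for all values of the parameters.

**Theorem 2.** *For every $\rho$, $D$ and $\epsilon$,*

$$
\sup_{P_X}\frac{U_Z}{U_X}=\Big(\frac12+\big(1-L^{-\beta}\big)^{1/\beta}\Big)^{\rho}. \tag{12}
$$

*Consequently, (4) holds for all sources if and only if*

$$
L^{-\frac{\rho}{1+\rho}}+2^{-\frac{\rho}{1+\rho}}\ge1. \tag{13}
$$

*Moreover, the smallest constant that makes (4) true for all sources when substituted for $2^\rho$ in (3) is*

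$$
C^*(\rho,L):=\Big(1-\big(1-L^{-\beta}\big)^{1/\beta}\Big)^{-\rho}. \tag{14}
$$

*Proof.* Let $C>0$. By Theorem 1,

$$
\sup_{P_X}\frac{z^{1+\rho}}{1+Cs^{1+\rho}}=\sup_{s\ge c}\frac{(1-c+s)^{1+\rho}}{1+Cs^{1+\rho}}. \tag{15}
$$

If $L=1$, then $c=1$ and this supremum is $1/C$, which gives all three claims.

Assume $L\ge2$. Apply Hölder's inequality, with exponents $1/\beta$ and $1/\alpha$, to the sum $(1-c)\cdot1+C^{-\alpha}\cdot C^\alpha s$. This gives

$$
(1-c+s)^{1+\rho}\le\Big((1-c)^{1/\beta}+C^{-1/\rho}\Big)^{\rho}\big(1+Cs^{1+\rho}\big), \tag{16}
$$

with equality at $s=s_C:=(C(1-c))^{-1/\rho}$. Whenever $s_C\ge c$, the supremum (15) therefore equals the first factor on the right of (16).

Take $C=2^\rho$, so that $s_C=\frac12(1-c)^{-1/\rho}$. If $c\le1/2$, then $s_C\ge c$ is immediate. If $c>1/2$, then

$$
s_C>2^{1/\rho-1}>2^{\alpha-1}=2^{-\beta}\ge c .
$$

With (7), this proves (12). The right-hand side of (12) is at most $1$ exactly when $1-L^{-\beta}\le2^{-\beta}$, which is (13).

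Finally, take $C=C^*(\rho,L)$. The first factor on the right of (16) is then $1$. Since $1/\beta=1+1/\rho$,

$$
s_C=(1-c)^{-1/\rho}-(1-c)\ge c .
$$

The ratio on the right of (15) thus equals $1$ at the admissible point $s_C>0$. For any smaller constant, it exceeds $1$ at that point. ∎

Condition (13) does not involve $\epsilon$. It gives the following values.

| $\rho$ | $1/2$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| Largest $L$ for which (4) holds for all sources | $113$ | $11$ | $4$ | $3$ | $2$ |

In particular, the range $L\le2$ obtained in [10] is exactly the range in which (4) holds for all $\rho$. The conjecture also cannot be rescued by a larger constant depending only on $\rho$, since $C^*(\rho,L)\sim\beta^\rho L^{\rho\beta}$ as $L\to\infty$.

**Remark 2.** Four symbols suffice for a counterexample. Let $\epsilon=0$, $L=3$, $\rho=9$ and

$$
P_X=\big(1-3\cdot10^{-10},\ 10^{-10},\ 10^{-10},\ 10^{-10}\big).
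$$

Then

$$
U_X<1+(2/3)^9(1.3)^{10}<1.36,\qquad U_Z=\big((1-10^{-10})^{0.1}+0.1\big)^{10}>2.59 .
$$

No smaller alphabet works. A violation requires $L\ge3$, and $|\mathcal X|\le L$ implies $U_Z=m<U_X$.

The failure is caused by the first list. Its contribution $q_1^\alpha$ is added to the others before the power $1+\rho$ is taken, and this creates cross terms. Leaving the first list out produces a bound that does have the conjectured property.

**Proposition 2.** *Let $t:=\sum_{k\ge2}q_k^\alpha$. Every source satisfies $t<s$ and*

$$
\frac{\min\{1,2^\rho-1\}}{(1+\ln|\mathcal X|)^\rho}\,t^{1+\rho}\le\frac{M_X^\star(\rho,D,\epsilon)}{m}-1\le\max\{1,2^\rho-1\}\,t^{1+\rho}. \tag{17}
$$

*In particular, the upper bound on $M_X^\star(\rho,D,\epsilon)$ given by (17) is always below $U_X$.*

*Proof.* By (10), $t\le s-cq_1^\alpha<s$. If $t=0$, then (17) is trivial. Otherwise, apply (1) to the pmf proportional to $(q_2,q_3,\ldots)$ and rescale. This gives

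$$
(1+\ln|\mathcal X|)^{-\rho}\,t^{1+\rho}\le\sum_{k\ge2}q_k(k-1)^\rho\le t^{1+\rho}.
$$

By Lemma 2, the middle term of (17) is $\sum_{k\ge2}q_k(k^\rho-1)$. With $u=1/(k-1)$, we have $(k^\rho-1)/(k-1)^\rho=(1+u)^\rho-u^\rho$. This function is monotone on $[0,1]$, with end values $1$ and $2^\rho-1$, so (17) follows. ∎

### E. Explicit Bounds

We next ask how much (3) can be improved as a bound on the guessing moment itself. Define

$$
F(x):=\int_0^x\big(\lceil u\rceil^\rho-1\big)\,du,\qquad \kappa(\rho):=\sup_{x>0}\frac{F(x)}{x^{1+\rho}}.
$$

**Theorem 3.** *Fix $\rho$ and $\epsilon$.*

*(a) For every source and every $D$,*

$$
M_X^\star(\rho,D,\epsilon)\le1-\epsilon+\kappa(\rho)\exp\big(\rho H^\epsilon_\alpha(X)-\rho\log L\big)=m\big(1+\kappa(\rho)s^{1+\rho}\big). \tag{18}
$$

*(b) Let $\sigma>0$, and suppose that $\rho\le1$ or $\sigma\le1$. There is a sequence of sources and distortion levels along which $s\to\sigma$ and $M_X^\star(\rho,D,\epsilon)\to m(1+\kappa(\rho)\sigma^{1+\rho})$. Hence, for every $\rho$, no smaller constant is valid for all sources and all $D$.*

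*(c) We have $\kappa(\rho)\le\max\{1,2^\rho-1\}/(1+\rho)$ and*

$$
\kappa(\rho)=\frac{\rho^\rho}{(1+\rho)^{1+\rho}}\ \sup_{j\ge2}\ \frac{(j^\rho-1)^{1+\rho}}{\big(\sum_{i=1}^{j-1}(j^\rho-i^\rho)\big)^\rho}, \tag{19}
$$

*where $j$ ranges over integers. In particular,*

$$
\kappa(\rho)=\frac1{1+\rho}\quad(\rho\le1),\qquad \kappa(\rho)=\frac{(2^\rho-1)\rho^\rho}{(1+\rho)^{1+\rho}}\quad(\rho\ge3).
$$

*Proof.* See Appendix A. ∎

For the expected number of guesses, the constant falls from $2$ to $1/2$. For large $\rho$, we have $\kappa(\rho)\sim2^\rho/(e\rho)$, so the exponential growth of the constant in (3) is unavoidable.

Part (b) says more than that the constant is optimal. For $\rho\le1$, no continuous function of $H^\epsilon_\alpha(X)-\log L$ that bounds the moment for all $L$ can improve on (18) at any point. For one fixed $L$, an improvement may be possible. For example, [4, Theorem 4] is stronger than (18) when $L=1$, $\epsilon=0$ and $\rho\le1$.

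### F. Asymptotic Analysis

The sources (9) were designed to be extremal, but ordinary memoryless sources behave in the same way.

Let $X^n$ consist of $n$ independent copies of $X$. As in [10], the distortion is measured per symbol, so that $L=\lfloor\exp(nD)\rfloor$. We add a subscript $n$ to $Z$, $s$, $z$ and $t$ when they refer to $X^n$, and write $U_{Z_n}$ and $U_{X^n}$ for the two bounds.

We use a single-shot estimate. It says that the upper bound in Theorem 1 is nearly attained whenever no single scale of probabilities carries much mass.

**Lemma 4.** *Let $\omega:=\sup_{b>0}\sum_{i:\,b<p_i\le2b}p_i$. There is a constant $\gamma$, depending only on $\rho$, such that for every $L$,*

$$
(1-\gamma\omega^\alpha)(1+s)\le z\le1+s .
$$

*Proof.* See Appendix B. ∎

**Theorem 4.** *Fix $\rho$, $\epsilon$ and a non-uniform $P_X$. Uniformly in $D\ge0$,*

$$
H^\epsilon_\alpha(Z_n)=\frac1\beta\log\Big((1-\epsilon)^\alpha+\exp\big(\beta H^\epsilon_\alpha(X^n)-\beta\log L\big)\Big)+O\big(n^{-\alpha/2}\big). \tag{20}
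$$

*Furthermore,*

$$
\lim_{n\to\infty}\ \sup_{D\ge0}\ \frac{U_{Z_n}}{U_{X^n}}=\Big(\frac32\Big)^\rho. \tag{21}
$$

*Proof.* The random variable $-\log P_{X^n}(X^n)$ is a sum of $n$ i.i.d. bounded terms of positive variance. By the Berry–Esseen theorem, it falls in any given interval of length one with probability $O(n^{-1/2})$, uniformly over such intervals.

All but one of the positive $p_i$ equal $P_{X^n}(i)/m$, and the remaining one is at most $P_X(1)^n/m$. Hence $\omega=O(n^{-1/2})$. Since $\omega$ does not depend on $D$, Lemma 4 gives

$$
z_n=(1+s_n)\big(1-O(n^{-\alpha/2})\big)
$$

uniformly in $D$. By (5) and (6), this is (20).

By (12), the ratio in (21) is always below $(3/2)^\rho$. Conversely, $\sum_ip_i^\alpha\ge p_1^{-\beta}\to\infty$. Choose $D=D_n$ so that $L=\lceil(2\sum_ip_i^\alpha)^{1/\beta}\rceil$. Then $s_n\to1/2$ and $z_n\to3/2$. By (7), the ratio tends to $(3/2)^{1+\rho}/(3/2)=(3/2)^\rho$. ∎

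In the error-free case, (4) also fails throughout an interval of fixed distortion levels. On this interval the moment tends to $1$, and the list-index bound gives the wrong exponential rate of convergence. Let $P_\alpha$ be the pmf proportional to $P_X^\alpha$.

**Proposition 3.** *Let $\epsilon=0$, and let $P_X$ be non-uniform. The interval $H_\alpha(X)<D<H(P_\alpha)$ is nonempty, and for every $D$ in it,*

$$
\lim_{n\to\infty}\frac{-1}n\log\big(M^\star_{X^n}(\rho,D,0)-1\big)=\lim_{n\to\infty}\frac{-1}n\log(U_{X^n}-1)=\rho\,\big(D-H_\alpha(X)\big), \tag{22}
$$

*whereas*

$$
\lim_{n\to\infty}\frac{-1}n\log(U_{Z_n}-1)=\frac{\rho}{1+\rho}\big(D-H_\alpha(X)\big). \tag{23}
$$

*Proof.* Substituting the definition of $P_\alpha$ gives $H(P_\alpha)-H_\alpha(X)=D_{\mathrm{KL}}(P_\alpha\|P_X)/\rho>0$. So the interval is nonempty.

By additivity of the Rényi entropy, $-\frac1n\log s_n\to\beta(D-H_\alpha(X))>0$. Proposition 2 and (11) give

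$$
s_n>t_n\ge c\sum_{i>L}p_i^\alpha=s_n\big(1-P_\alpha^n(\mathcal L_1)\big).
$$

The first list contains at most $\exp(nD)$ sequences, and $D<H(P_\alpha)$. By the asymptotic equipartition property, $P_\alpha^n(\mathcal L_1)\to0$, so $t_n\sim s_n$. Now (22) follows from (7) and (17).

Finally, $1-q_1^\alpha\le1-q_1=\sum_{k\ge2}q_k\le t_n^{1+\rho}$. Thus $z_n=1+t_n+O(t_n^{1+\rho})$, and $U_{Z_n}-1\sim(1+\rho)s_n$. This proves (23). ∎

## IV. Sharp Bounds with Side Information

Suppose that the guesser observes $Y$, and that the error probability averaged over $Y$ is at most $\epsilon$. Denote the minimal moment by $M^\star_{X|Y}(\rho,D,\epsilon)$.

Given $Y=y$, the lists are formed in decreasing order of $P_{X|Y=y}$, and $Z$ is the index of the list containing $X$. This is the list index that the proof of [10, Theorem 2] uses. In this section, $U_Z$, $U_X$, $s$ and $z$ are defined through the entropy expressions in (2), (3), (5) and (6), with both entropies conditioned on $Y$. The identities (7) still hold.

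### A. Bounds on the Conditional Entropy of the List Index

**Theorem 5.** *Theorems 1 and 2 remain true when sources $P_X$ are replaced by pairs $P_{X,Y}$.*

*Proof.* An allocation defines a pmf $w_y:=P_Y(y)(1-\epsilon_y)/m$. For $w_y>0$, let $s_y$ and $z_y$ be the quantities (5) and (6) for the source $P_{X|Y=y}$ with error probability $\epsilon_y$. Write $\|\cdot\|_w$ for the $L^{1+\rho}$ norm with respect to $w$. Lemma 3 says that

$$
s=\min_{(\epsilon_y)}\|s_y\|_w,\qquad z=\min_{(\epsilon_y)}\|z_y\|_w. \tag{24}
$$

For each allocation, Theorem 1 and Minkowski's inequality give

$$
\max\{1,\|s_y\|_w\}\le\|z_y\|_w\le1-c+\|s_y\|_w .
$$

Minimizing over allocations proves (8). The converse holds already with constant $Y$. The proof of Theorem 2 uses only Theorem 1 and (7), so it applies unchanged. ∎

### B. Explicit Bounds

With side information, we can find the best explicit bound at every point, without the restriction on $(\rho,\sigma)$ in Theorem 3(b). For $u>0$, let

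$$
\Psi(u):=\sup\big\{\mathbb E[F(T)/T]\ :\ \mathbb E[T^\rho]\le u\big\},
$$

where $T$ ranges over positive random variables with finitely many values. This is the upper concave envelope of the curve $x^\rho\mapsto F(x)/x$.

**Theorem 6.** *For every $\rho$, $\epsilon$ and $\sigma>0$,*

$$
\sup_{P_{X,Y},\,D:\ s\le\sigma}M^\star_{X|Y}(\rho,D,\epsilon)=m\big(1+\Psi(\sigma^{1+\rho})\big). \tag{25}
$$

*In particular,*

$$
M^\star_{X|Y}(\rho,D,\epsilon)\le1-\epsilon+\kappa(\rho)\exp\big(\rho H^\epsilon_\alpha(X|Y)-\rho\log L\big), \tag{26}
$$

*and no smaller constant is valid for all pairs and all $D$.*

*Proof.* See Appendix C. ∎

**Remark 3.** By [6, Lemma 5], $M^\star_{X|Y}(\rho,D,0)$ is also the least $\rho$-th moment for ordinary guessing of $X$ from $Y$ and an optimally designed hint with $L$ values. Hence (26) replaces the factor $2^\rho$ in [6, Corollary 7] by the best constant independent of $L$.

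## V. Connection with Variable-Length Lossy Source Coding

Consider binary variable-length codes with no prefix constraint, whose soft reconstruction has log-loss above $D$ with probability at most $\epsilon$. The encoder may be randomized, as in the construction in [10]. Let $\Lambda^\star_X(\rho,D,\epsilon)$ be the least value of $\frac1\rho\log\mathbb E[\exp(\rho\ell)]$, where $\ell$ is the codeword length.

Theorem 3 of [10] shows that $\Lambda_X^\star(\rho,D,\epsilon)\le\frac1\rho\log(M_X^\star(\rho,D,\epsilon)+\epsilon)$. Combining this with (18) gives the first bound below. Combining it with (2) and (8) gives the second.

**Corollary 1.** *Every source satisfies*

$$
\Lambda^\star_X(\rho,D,\epsilon)\le\frac1\rho\log\Big(1+\kappa(\rho)\exp\big(\rho H^\epsilon_\alpha(X)-\rho\log L\big)\Big) \tag{27}
$$

*and*

$$
\Lambda^\star_X(\rho,D,0)\le H_\alpha(Z)\le\frac1\beta\log\Big(1+L^{-\beta}\big(\exp(\beta H_\alpha(X))-1\big)\Big). \tag{28}
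$$

The bound (27) strictly improves the explicit bound in [10, Corollary 2]. The right-hand side of (28) is also explicit. It never exceeds $H_\alpha(X)$, so it stays bounded as $\rho\to0$, whereas the earlier explicit bound diverges.

The two error-free bounds compared numerically in [10] are $\frac1\rho\log U_Z$ and $\frac1\rho\log U_X$. By Theorem 2, the supremum over sources of the first minus the second is $\log\big(\frac12+(1-L^{-\beta})^{1/\beta}\big)$ bits. This increases to $\log(3/2)\approx0.585$ as $L\to\infty$.

## VI. Concluding Remarks

The conjectured ordering of the two bounds holds for all sources exactly in the region (13), with or without side information. Every non-uniform i.i.d. source asymptotically attains the largest possible violation. The ordering is restored by removing the first list from the entropy, and the factor $2^\rho$ in the explicit bound can be lowered to $\kappa(\rho)$ and no further if it is to hold for all $L$.

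Two questions are not answered here. The first is the joint range in Theorem 1 when the alphabet size is prescribed. The second is the best pointwise explicit bound without side information when both $\rho>1$ and $s>1$. In that regime, we know (25) only as an upper bound.

## Appendix A: Proof of Theorem 3

### A. Upper Bound

We use the standard decomposition of a nonincreasing pmf into uniform ones. The inequality in the next lemma is a restatement of Boztaş's inequality [3, Lemma 2], and we include its short proof.

**Lemma 5.** *For every source and every $D$, there is a positive random variable $T$ with finitely many values such that*

$$
M_X^\star(\rho,D,\epsilon)=m\big(1+\mathbb E[F(T)/T]\big),\qquad \mathbb E[T^\rho]\le s^{1+\rho}.
$$

*Proof.* Put $a_j:=p_j-p_{j+1}\ge0$. Then $p=\sum_ja_j\mathbf 1_{\{1,\ldots,j\}}$ and $\sum_jja_j=1$. Let $T=j/L$ with probability $ja_j$.

Since $\lceil u\rceil=\lceil i/L\rceil$ for $(i-1)/L<u\le i/L$, we have

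$$
\sum_{i=1}^j\big(\lceil i/L\rceil^\rho-1\big)=L\,F(j/L). \tag{29}
$$

Multiplying by $a_j$, summing over $j$ and using Lemma 2 gives the identity.

For $0<\alpha<1$, the functional $\|f\|_\alpha=(\sum_if_i^\alpha)^{1/\alpha}$ is superadditive on nonnegative sequences, by the reverse Minkowski inequality. Hence

$$
\mathbb E[T^\rho]=L^{-\rho}\sum_ja_jj^{1+\rho}=L^{-\rho}\sum_j\big\|a_j\mathbf 1_{\{1,\ldots,j\}}\big\|_\alpha\le L^{-\rho}\|p\|_\alpha=s^{1+\rho}. \qquad ∎
$$

Part (a) follows, because $F(T)/T\le\kappa(\rho)T^\rho$.

### B. Evaluation of the Constant

The last step in the proof of Proposition 2 shows that, for $u>0$,

$$
\lceil u\rceil^\rho-1\le\max\{1,2^\rho-1\}(\lceil u\rceil-1)^\rho\le\max\{1,2^\rho-1\}\,u^\rho .
$$

Integration gives the stated upper bound on $\kappa(\rho)$. Also, $F(x)/x^{1+\rho}\to1/(1+\rho)$ as $x\to\infty$. Thus $\kappa(\rho)=1/(1+\rho)$ for $\rho\le1$, and in that case the supremum is approached as $x\to\infty$.

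Let $B_j:=\sum_{i=1}^{j-1}(j^\rho-i^\rho)$. On $[j-1,j]$, we have $F(x)=(j^\rho-1)x-B_j$. Since $F$ is convex, it is the pointwise maximum of these affine functions. For $A,B>0$, differentiation gives

$$
\max_{x>0}\frac{Ax-B}{x^{1+\rho}}=\frac{\rho^\rho}{(1+\rho)^{1+\rho}}\cdot\frac{A^{1+\rho}}{B^\rho}.
$$

Exchanging the suprema over $x$ and $j$ proves (19).

The term $j=2$ of the supremum in (19) equals $2^\rho-1$. For $\rho\ge3$ and $j\ge3$,

$$
B_j\ge j^\rho\sum_{i=1}^{j-1}\Big(1-\frac{i^3}{j^3}\Big)=j^{1+\rho}\Big(\frac34-\frac1{2j}-\frac1{4j^2}\Big)\ge\frac59\,j^{1+\rho}.
$$

The $j$-th term is therefore at most $(9/5)^\rho$. This is below $2^\rho-1$, because $0.9^\rho+0.5^\rho<1$ for $\rho\ge3$. Part (c) follows.

### C. Lower Bound

Fix $x>0$ with $x^\rho\ge\sigma^{1+\rho}$. Put $\delta:=\sigma^{1+\rho}/x^\rho\le1$ and $j:=\lceil xL\rceil$. Let $p$ be the mixture of the point mass at $1$, with weight $1-\delta$, and the uniform pmf on $\{1,\ldots,j\}$, with weight $\delta$. Then

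$$
\delta^\alpha(j/L)^\beta\le s\le c+\delta^\alpha(j/L)^\beta .
$$

As $L\to\infty$, both sides tend to $\delta^\alpha x^\beta=\sigma$. By Lemma 2 and (29),

$$
\frac{M_X^\star(\rho,D,\epsilon)}m=1+\delta\,\frac{F(j/L)}{j/L}\ \longrightarrow\ 1+\sigma^{1+\rho}\frac{F(x)}{x^{1+\rho}} .
$$

The restriction $x^\rho\ge\sigma^{1+\rho}$ does not change the supremum of $F(x)/x^{1+\rho}$. For $\rho\le1$, this is because the supremum is approached at infinity. For $\sigma\le1$, it is because $F$ vanishes on $[0,1]$. A diagonal choice of $x$ and $L$ proves part (b). ∎

## Appendix B: Proof of Lemma 4

The upper bound is contained in (8). For the lower bound, use $q_1^\alpha\ge q_1$ for the first list and (11) for the others. This gives

$$
1+s-z\le c\sum_{i\le L}p_i^\alpha+\sum_{i>L}p_i . \tag{30}
$$

Consider the first term. Indices with $p_i\le\omega/L$ contribute at most $cL(\omega/L)^\alpha=\omega^\alpha$. For each integer $j\ge0$, the indices with $2^j\omega/L<p_i\le2^{j+1}\omega/L$ have total mass at most $\omega$. Writing $p_i^\alpha=p_i\,p_i^{-\beta}$, we see that they contribute at most $c\,\omega\,(2^j\omega/L)^{-\beta}=2^{-j\beta}\omega^\alpha$. Hence

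$$
c\sum_{i\le L}p_i^\alpha\le\Big(1+\frac1{1-2^{-\beta}}\Big)\omega^\alpha . \tag{31}
$$

In the second term of (30), every $p_i$ is at most $1/L$. Let $J:=\lceil\rho^{-1}\log(1/\omega)\rceil$. The indices with $2^{-J}/L<p_i\le1/L$ have total mass at most $J\omega$. Each of the others satisfies

$$
p_i=p_i^\alpha p_i^\beta\le c\,2^{-J\beta}p_i^\alpha\le c\,\omega^\alpha p_i^\alpha .
$$

Therefore

$$
\sum_{i>L}p_i\le J\omega+s\,\omega^\alpha . \tag{32}
$$

Finally, $J\omega\le\omega^\alpha\cdot\omega^\beta(1+\rho^{-1}\log(1/\omega))$, and the factor multiplying $\omega^\alpha$ is bounded on $(0,1]$ by a constant depending only on $\rho$. Substituting (31) and (32) into (30) gives $1+s-z\le\gamma\omega^\alpha(1+s)$. ∎

## Appendix C: Proof of Theorem 6

### A. Upper Bound

Take an allocation attaining the minimum for $s$ in (24). Given $Y=y$, use the optimal strategy for $P_{X|Y=y}$ with error probability $\epsilon_y$, giving up at once if $\epsilon_y=1$.

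For each $y$ with $w_y>0$, Lemma 5 provides a random variable $T_y$. Let $T$ be the mixture of the $T_y$ with weights $w_y$. The strategy has moment $m(1+\mathbb E[F(T)/T])$, and

$$
\mathbb E[T^\rho]\le\sum_yw_ys_y^{1+\rho}=s^{1+\rho}.
$$

Hence $M^\star_{X|Y}(\rho,D,\epsilon)\le m(1+\Psi(s^{1+\rho}))$. Since $\Psi$ is nondecreasing, the left-hand side of (25) is at most the right-hand side.

Since $\Psi(u)\le\kappa(\rho)u$, we also obtain (26). Its constant is optimal by Theorem 3(b), applied with constant $Y$.

### B. Lower Bound

Let $T$ take the values $x_1,\ldots,x_r>0$ with probabilities $\lambda_1,\ldots,\lambda_r$, and suppose that $\mathbb E[T^\rho]\le\sigma^{1+\rho}$. Take $L\ge1/\min_yx_y$, and put $j_y:=\lfloor x_yL\rfloor\ge1$. Define $(X,Y)$ as follows.

- For $1\le y\le r$, the event $Y=y$ has probability $m\lambda_y$, and $X$ is then uniform on $j_y$ symbols.
- The event $Y=0$ has probability $\epsilon$, and $X$ is then uniform on $N$ symbols.

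The allocation with $\epsilon_0=1$ and all other $\epsilon_y=0$ shows that

$$
s^{1+\rho}\le\sum_{y=1}^r\lambda_y(j_y/L)^\rho\le\sigma^{1+\rho}.
$$

For each value of $Y$, the first $k$ queries cover at most $kL$ symbols. Every strategy with $\mathbb P[G\ge1]\ge m$ therefore satisfies, for all $k\ge0$,

$$
\mathbb P[G>k]\ge m\sum_{y=1}^r\lambda_y\max\Big\{0,\,1-\frac{kL}{j_y}\Big\}-\frac{kL}N .
$$

Insert this into $\mathbb E[G^\rho]=\sum_{k\ge0}((k+1)^\rho-k^\rho)\,\mathbb P[G>k]$, keeping only the finitely many terms with $kL<\max_yj_y$. Using (29), we obtain

$$
\liminf_{N\to\infty}M^\star_{X|Y}(\rho,D,\epsilon)\ge m\sum_{y=1}^r\frac{\lambda_y}{j_y}\sum_{i=1}^{j_y}\lceil i/L\rceil^\rho=m\Big(1+\sum_{y=1}^r\lambda_y\frac{F(j_y/L)}{j_y/L}\Big).
$$

As $L\to\infty$, the right-hand side tends to $m(1+\mathbb E[F(T)/T])$. Taking the supremum over $T$ completes the proof of (25). ∎
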